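# A Uniqueness Criterion for Bayesian Routing Games with a Fleet and Selfish Users, Sharp on Every Acyclic Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider routing games with one origin and one destination, in which a coordinated fleet and a continuum of selfish users act on private messages about a random state. States and messages are finite, and the delays are $\mathcal C^2$, have positive slope, and make the fleet's cost strongly convex in every state. We introduce an index $\Theta$ of the dispersion of the curvature of the delays. It depends only on the network and on the joint law of the fleet's message and the derivatives of the delays. On every network, the Bayesian equilibrium is unique if $\Theta<1$, and the equilibria form a connected set if $\Theta\le1$. On every acyclic network, if $\Theta>1$, the equilibrium set can be made disconnected by refining the state and changing only free-flow times and the information of the selfish users. The uniqueness condition of Ambrogio, Cianfanelli, Como and Frasca implies $\Theta<0.09$. Our criterion also covers games with arbitrarily large curvature, including some that violate Rosen's condition for every choice of weights.

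## 1. Introduction

An equilibrium model of traffic is most useful when it makes a single prediction. If all travelers are selfish and delays are strictly increasing, it does so: the link flows of a Wardrop equilibrium [16] minimize a strictly convex potential [3]. This argument is lost when part of the traffic belongs to a fleet that minimizes its own total travel time [6].

Under complete information, two kinds of uniqueness results are available. The first restricts the network, or more generally the strategy sets, and allows arbitrary convex delays [4, 8, 11]. The second allows any network and bounds the curvature of the delays [2, 10, 14], so that Rosen's diagonal strict concavity [13] holds. For $n$ atomic players, Harks [7] showed that $f\tau''\le\frac{2(n+1)}{n-1}\tau'$ is the exact curvature bound for uniqueness on all networks, for delay classes closed under positive affine transformations.

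Under incomplete information, Ui [15] extended Rosen's condition to Bayesian games, and Miyashita and Ui [9] studied uniqueness across all information structures when best responses are linear. Ambrogio, Cianfanelli, Como and Frasca [1] introduced the Bayesian game between a fleet and selfish users considered here. Their main theorem gives uniqueness for strictly increasing convex delays such that

$$x_e\tau_e''(w,x_e+z_e)<2\tau_e'(w,x_e+z_e)\tag{1}$$

for every link $e$, state $w$, fleet flow $x$ and selfish flow $z$.

In this paper, we determine how far (1) can be weakened. We replace it with an inequality $\Theta<1$ that takes the network, the prior and the fleet's information into account. Like (1), it involves neither the free-flow times nor the information of the selfish users. Under a regularity assumption implied by the hypotheses of [1], it guarantees uniqueness on every network (Theorem 1). If the network is acyclic and $\Theta>1$, some game with the same network and the same joint law of slopes and fleet messages has several equilibria (Theorem 2). Hence, on acyclic networks, no condition on these data can do better, except at the boundary $\Theta=1$. In contrast with [7], the converse holds for each given network and each given family of slopes.

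Section 2 presents the model. Section 3 defines the index, proves the two theorems, and derives explicit conditions. Section 4 concludes.

## 2. Model

### 2.1 Transportation network

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed multigraph with origin $o$ and destination $d$. Let $\mathcal P$ be the set of simple paths from $o$ to $d$, and assume $|\mathcal P|\ge2$ to avoid trivialities. Both populations have unit mass, so their flows lie in the polytope

$$\mathcal F=\operatorname{conv}\{A_p:p\in\mathcal P\},$$

whose vertices $A_p\in\{0,1\}^{\mathcal E}$ are the incidence vectors of the paths.

Elements of $\mathcal E$ are called *links*, while *edges* are the one-dimensional faces of $\mathcal F$. A vector $g$ *exposes* a face if that face is the set of minimizers of $g^\top f$. Every nonempty face of a polytope is exposed by some vector, and its vertices and edges form a connected graph [17]. In particular, its direction space is spanned by the directions of its edges.

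We write $\mathcal C$ for the direction space of $\mathcal F$, and $\mathcal U_x$ for that of the smallest face containing $x$. In an acyclic network, $\mathcal U_x$ consists of the signed circulations supported on the links with $x_e>0$.

The state $W$ is a random variable with finite support $\mathcal W$. The delays $\tau_e(w,\cdot):\mathbb R_+\to\mathbb R_+$ are strictly increasing and twice continuously differentiable, and $\tau(w,f)$ is the vector with entries $\tau_e(w,f_e)$. For $w$ in $\mathcal W$ and $x,z$ in $\mathcal F$, define

$$D=\operatorname{diag}\big(\tau_e'(w,x_e+z_e)\big),\qquad K=\operatorname{diag}\big(x_e\tau_e''(w,x_e+z_e)\big).$$

The following assumption is in force throughout.

**Assumption 1.** The matrices $D$ and $2D+K$ are positive definite for all $w,x,z$.

It holds for convex delays with positive derivative, and hence under the hypotheses of [1, Theorem 1]. It does not require convexity.

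### 2.2 Information

The fleet coordinator observes a message $M$, jointly distributed with $W$, with finite support $\mathcal M$. Selfish users observe messages in a finite set $\bar{\mathcal M}$. As in [1], $\bar\pi_i(W,M)$ is both the fraction of users who receive message $i$ and the conditional probability that a given user receives it. We identify random variables that agree almost surely.

**Definition 1.** Two games are *equivalent* if they have the same network and the pair $(M,\tau'(W,\cdot))$ has the same law in both.

Equivalent games may differ in their state spaces, in their state-dependent free-flow times $\tau_e(w,0)$, and in the messages of the selfish users. Assumption 1 and condition (1) are invariant under equivalence.

### 2.3 Bayesian equilibria

A fleet strategy is a map $x:\mathcal M\to\mathcal F$, and we write $X=x(M)$. A selfish strategy is a map $y:\bar{\mathcal M}\to\mathcal F$. It induces the random flow $Z^y=\sum_i\bar\pi_i(W,M)y(i)$, and these flows form a polytope $\mathcal Z$.

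**Definition 2** ([1]). A pair $(x,Z)$ is a *Bayesian equilibrium* if:

1. $x$ minimizes $\mathbf E[X^\top\tau(W,X+Z)]$ for the given $Z$;
2. $Z=Z^y$ for some $y$ such that each $y(i)$ minimizes $f\mapsto\bar c_i^\top f$ on $\mathcal F$, where
$$\bar c_i=\mathbf E[\bar\pi_i(W,M)\,\tau(W,X+Z)].$$

The second condition says that users only take paths of least conditional expected delay.

Given $M=m$, the gradient of the fleet's expected cost at the flow $f$ is

$$c_m(f,Z)=\mathbf E[\tau(W,f+Z)+Df\mid M=m],$$

with $D$ evaluated at $(W,f,Z)$. The Hessian is $\mathbf E[2D+K\mid M=m]$, which is uniformly positive definite by compactness. Moreover, $\sum_i\bar c_i^\top\tilde y(i)=\mathbf E[(Z^{\tilde y})^\top\tau(W,X+Z)]$ for every $\tilde y$. The two conditions are therefore equivalent to

$$(f-x(m))^\top c_m(x(m),Z)\ge0\qquad\forall f\in\mathcal F,\ m\in\mathcal M,\tag{2}$$

$$\mathbf E[(\tilde Z-Z)^\top\tau(W,X+Z)]\ge0\qquad\forall\tilde Z\in\mathcal Z.\tag{3}$$

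If (3) holds, then condition 2 holds for *every* $y$ with $Z^y=Z$.

**Remark 1.** In [1], the fleet may also send flow around directed cycles. Removing such flow strictly lowers its cost, so the equilibria are the same.

## 3. Main results

We first define the index. We then eliminate the fleet through its best response and show that the index controls the monotonicity of the remaining game.

### 3.1 The dispersion index

A *configuration* consists of a message $m$, a flow $x$ in $\mathcal F$, and a finitely supported law $\mu$ on $\mathcal W\times\mathcal F$ whose first marginal is the law of $W$ given $M=m$. Evaluated at $x$ and at a pair $(w,z)$ drawn from $\mu$, the matrices $D$ and $K$ are random.

Let the columns of $N$ be a basis of $\mathcal C$, and put $R=N(N^\top DN)^{-1}N^\top$. Then $RDv=v$ for $v$ in $\mathcal C$, $RDR=R$, and

$$g^\top Rg=\max_{v\in\mathcal C}\,(2g^\top v-v^\top Dv)\le g^\top D^{-1}g\qquad\forall g\in\mathbb R^{\mathcal E}.\tag{4}$$

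For $\zeta$ in $\mathcal U_x$, set

$$h(\zeta)=\mathbf E_\mu[\zeta^\top(2D+K)\zeta],\qquad\Sigma(\zeta)=\min_{\xi\in\mathcal U_x}\mathbf E_\mu\big[(K\zeta-D\xi)^\top R\,(K\zeta-D\xi)\big].$$

**Definition 3.** The *dispersion index* of the game is

$$\Theta=\sup\frac{\Sigma(\zeta)}{4h(\zeta)},$$

where the supremum is over all configurations and all nonzero $\zeta$ in $\mathcal U_x$.

Equivalent games have the same index, since their configurations generate the same laws of $(D,K)$. Here $h$ is the second derivative of the fleet's cost. The quantity $\Sigma$ is a residual variance: it measures the part of the curvature term $K\zeta$ that state-dependent rerouting can match but a deterministic rerouting of the fleet cannot. Both are quadratic forms, so for a given configuration the supremum over $\zeta$ is a generalized eigenvalue.

Fix a configuration, and let $\mathcal H$ be the space of $\mathcal C$-valued functions on the support of $\mu$. For $v$ in $\mathcal H$, let $u=u(v)$ be the unique vector in $\mathcal U_x$ such that

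$$\xi^\top\mathbf E_\mu[(2D+K)u+(D+K)v]=0\qquad\forall\xi\in\mathcal U_x.\tag{5}$$

This is the linearized response of the fleet to a change $v$ of the selfish flow. Define

$$q(v)=\mathbf E_\mu[v^\top D\,(u(v)+v)].$$

**Lemma 1.** *For every configuration:*

(i) *if $\Sigma\le4h$ on $\mathcal U_x$, then $q\ge0$ on $\mathcal H$;*

(ii) *if $\Sigma<4h$ on $\mathcal U_x\setminus\{0\}$, then $q>0$ on $\mathcal H\setminus\{0\}$;*

(iii) *if $\Sigma(\zeta)>4h(\zeta)$ for some $\zeta$, then $q(v)<0$ for some $v$.*

*Proof.* Give $\mathcal H$ the inner product $\langle v,\tilde v\rangle=\mathbf E_\mu[v^\top D\tilde v]$, and regard $\mathcal U_x$ as a subspace of constant functions. In terms of $s=u+v$, equation (5) reads

$$\langle\xi,u\rangle+\langle\xi,s\rangle+\mathbf E_\mu[\xi^\top Ks]=0\qquad\forall\xi\in\mathcal U_x.\tag{6}$$

If $s=0$, then (6) gives $u=0$, and so $v=0$. Hence $v\mapsto s$ is a linear bijection of $\mathcal H$.

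Decompose $s=\zeta+s^\perp$, with $\zeta$ in $\mathcal U_x$ and $s^\perp$ orthogonal to $\mathcal U_x$. Using (6) with $\xi=\zeta$,

$$q(v)=\|s\|^2-\langle u,\zeta\rangle=\|s\|^2+\|\zeta\|^2+\mathbf E_\mu[\zeta^\top Ks]=h(\zeta)+\|s^\perp\|^2+\mathbf E_\mu[\zeta^\top Ks^\perp].$$

Let $g$ be the component of $RK\zeta\in\mathcal H$ orthogonal to $\mathcal U_x$. Since $RDs^\perp=s^\perp$, the last term equals $\langle RK\zeta,s^\perp\rangle=\langle g,s^\perp\rangle$. Since $RK\zeta-\xi=R(K\zeta-D\xi)$ for $\xi$ in $\mathcal U_x$, and $RDR=R$, we have $\|g\|^2=\Sigma(\zeta)$. Completing the square gives

$$q(v)=h(\zeta)-\tfrac14\Sigma(\zeta)+\|s^\perp+\tfrac12g\|^2.$$

Claim (i) follows. In case (ii), $q(v)\le0$ forces $\zeta=0$, hence $g=0$ and $s^\perp=0$, and therefore $v=0$. For (iii), take the $v$ corresponding to $s=\zeta-g/2$. ∎

### 3.2 Auxiliary one-population game

**Lemma 2.** *For every $Z$ in $\mathcal Z$, (2) has a unique solution $x^Z$, which is Lipschitz in $Z$. Put $T(Z)=\tau(W,x^Z(M)+Z)$. The Bayesian equilibria are the pairs $(x^Z,Z)$ such that*

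$$\mathbf E[(\tilde Z-Z)^\top T(Z)]\ge0\qquad\forall\tilde Z\in\mathcal Z,\tag{7}$$

*and at least one exists.*

*Proof.* The fleet's conditional costs are strongly convex with a common modulus $\sigma>0$, so $x^Z$ exists and is unique. Let $f=x^Z(m)$ and $\tilde f=x^{\tilde Z}(m)$. Adding the two instances of (2) and using strong convexity gives

$$\sigma|f-\tilde f|\le|c_m(\tilde f,Z)-c_m(\tilde f,\tilde Z)|.$$

Since $c_m$ is continuously differentiable, $x^Z$ is Lipschitz. Substituting it into (3) gives (7). Finally, a variational inequality with a continuous operator on a nonempty compact convex set has a solution [5, Ch. 2]. ∎

### 3.3 Uniqueness

**Theorem 1.** *Let Assumption 1 hold, on an arbitrary network. If $\Theta<1$, there is exactly one Bayesian equilibrium. If $\Theta\le1$, the set of Bayesian equilibria is nonempty and connected.*

*Proof.* Take distinct $Z_0,Z_1$ in $\mathcal Z$. Put $v=Z_1-Z_0$, $Z_t=Z_0+tv$, and

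$$\phi(t)=\mathbf E[v^\top T(Z_t)],\qquad0\le t\le1.$$

By Lemma 2, both $\phi$ and $t\mapsto x^{Z_t}$ are Lipschitz. Fix $t$ in $(0,1)$ at which the latter is differentiable, as it is almost everywhere. Fix $m$, write $x_r=x^{Z_r}(m)$, and let $u$ be the derivative of $x_r$ at $r=t$.

Consider the configuration formed by $m$, $x_t$, and the law of $(W,Z_t)$ given $M=m$. On this event $v$ is a function of $W$, so it defines an element $v_m$ of $\mathcal H$. We claim that $u=u(v_m)$.

Describe $\mathcal F$ by finitely many linear inequalities. If one of them is tight at $x_t$, its slack at $x_r$ is minimal at $r=t$ and so has zero derivative there. Thus $u$ belongs to $\mathcal U_{x_t}$. For $r$ near $t$, every inequality tight at $x_r$ is tight at $x_t$, so $\mathcal U_{x_t}\subseteq\mathcal U_{x_r}$. By (2),

$$\xi^\top c_m(x_r,Z_r)=0$$

for all such $r$ and all $\xi$ in $\mathcal U_{x_t}$. Differentiating at $r=t$ gives (5), which proves the claim.

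Writing $q_m$ for the form $q$ of this configuration, the chain rule now gives

$$\phi'(t)=\sum_m\mathbb P(M=m)\,q_m(v_m)\qquad\text{for almost every }t.$$

Suppose that $\Theta<1$. Some $v_m$ is nonzero, so Lemma 1(ii) yields $\phi(1)>\phi(0)$. If $Z_0$ and $Z_1$ both solved (7), we would have $\phi(0)\ge0\ge\phi(1)$. Hence (7) has exactly one solution, and the equilibrium is unique by Lemma 2.

Suppose that $\Theta\le1$. Lemma 1(i) yields $\phi(1)\ge\phi(0)$, so $T$ is monotone. A continuous monotone variational inequality on a closed convex set has a convex solution set [5, Ch. 2]. The equilibrium set is its image under the continuous map $Z\mapsto(x^Z,Z)$, and is therefore connected. ∎

### 3.4 Multiplicity

When $\Theta>1$, Lemma 1(iii) provides a direction $v$ with $q(v)<0$. We shall design messages that essentially confine the selfish users to this direction. Two lemmas are needed.

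An *oriented edge* $j$ is an ordered pair of adjacent vertices of $\mathcal F$. Let $\gamma_j\in\{0,\pm1\}^{\mathcal E}$ be the second vertex minus the first. The *blocks* are the classes of the finest partition of $\mathcal E$ such that every $\gamma_j$ is supported in a single class.

**Lemma 3.** *Let $\mathcal J\ne\emptyset$ be the set of oriented edges $j$ with $\gamma_j$ supported in a given block. There are probability vectors $\nu^1,\dots,\nu^L$ on $\mathcal J$ such that, for $\eta$ in $\mathbb R^{\mathcal J}$,*

$$\sum_{j\in\mathcal J}\nu_j^\ell\eta_j\gamma_j=0\quad\text{for all }\ell\qquad\iff\qquad\eta\in\mathbb R\mathbf 1.$$

*Proof.* Let $\Gamma$ be the matrix with columns $\gamma_j$, $j\in\mathcal J$. Oriented edges come in opposite pairs, so $\Gamma\mathbf 1=0$. As $\ker\Gamma$ contains a positive vector, it is spanned by probability vectors $\nu^1,\dots,\nu^L$. The implication from right to left is then clear.

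Conversely, let $\eta$ satisfy the equations. By linearity, $\Gamma\nu=0$ implies $\sum_j\nu_j\eta_j\gamma_j=0$. Hence $\gamma_j\mapsto\eta_j\gamma_j$ defines a linear map $\Lambda$ on the range of $\Gamma$. Since blocks are disjoint, we can extend $\Lambda$ to $\mathcal C$ by sending the remaining edge directions to zero.

Fix a vertex $f^0$ and a link $e$ in the block, and consider the affine function $\varphi(f)=(\Lambda(f-f^0))_e$. It is constant along every edge whose direction vanishes on $e$. By connectedness of the graphs of faces, it takes a single value $\varphi_0$ on the face $\{f_e=0\}$ and a single value $\varphi_1$ on the face $\{f_e=1\}$.

If $(\gamma_j)_e\ne0$, then $j$ joins these two faces, so $\eta_j=\varphi_1-\varphi_0$. Thus $\eta_j=\eta_{j'}$ whenever the supports of $\gamma_j$ and $\gamma_{j'}$ meet. By the definition of a block, $\eta$ is constant. ∎

The second lemma is a standard degree argument, based on the normal map of Robinson [12].

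**Lemma 4.** *Let $F$ be a continuously differentiable vector field on a polytope $\mathcal K$. Let $\chi^*$ lie in the relative interior of a face $\mathcal K^*$ exposed by $F(\chi^*)$. Suppose that $\det(B^\top F'(\chi^*)B)<0$, where the columns of $B$ are a basis of the direction space of $\mathcal K^*$. Then $\chi^*$ is an isolated solution of*

$$(\tilde\chi-\chi)^\top F(\chi)\ge0\qquad\forall\tilde\chi\in\mathcal K,\tag{8}$$

*and it is not the only solution in $\mathcal K$.*

*Proof.* Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and put $G(\psi)=F(\Pi\psi)+\psi-\Pi\psi$. The map $\chi\mapsto\chi-F(\chi)$ is a homeomorphism from the solutions of (8) onto the zeros of $G$, with inverse $\Pi$. Let $\psi^*=\chi^*-F(\chi^*)$, and let $P$ be the orthogonal projector onto the range of $B$.

For small $\delta$, the point $\chi^*+P\delta$ lies in $\mathcal K^*$, and $F(\chi^*)-(I-P)\delta$ still exposes $\mathcal K^*$. Therefore $\Pi(\psi^*+\delta)=\chi^*+P\delta$, and

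$$G'(\psi^*)=F'(\chi^*)P+I-P.$$

This matrix is block triangular with respect to the range and kernel of $P$. Its determinant is $\det(B^\top F'(\chi^*)B)/\det(B^\top B)<0$. Hence $\psi^*$ is an isolated zero of index $-1$. Since $G(\psi)-\psi$ is bounded, $G$ has Brouwer degree $1$ on large balls, so it has another zero. ∎

**Theorem 2.** *Let Assumption 1 hold and let the network be acyclic. If $\Theta>1$, some equivalent game has a disconnected set of Bayesian equilibria. Consequently, all equivalent games have connected equilibrium sets if and only if $\Theta\le1$.*

*Proof.* The last assertion follows from the first and Theorem 1. Let $\Theta>1$. By Lemma 1(iii), there are a configuration $(m,x,\mu)$ and a function $v$ in $\mathcal H$ with $q(v)<0$.

*Step 1: reductions.* In the new game, the state and every selfish message will reveal $M$. The equilibrium set is then the product of those of the conditional games, each of which is nonempty by Lemma 2. Conditionally on $M=m'\ne m$, we keep the original delays and use a single selfish message. It remains to construct the conditional game for $M=m$, in which the fleet has one message.

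Both $\mathcal C$ and $\mathcal U_x$ are spanned by edge directions, so they are direct sums of their restrictions to the blocks. As $D$ and $K$ are diagonal, (5) splits over the blocks, and $q(v)$ is the sum of the values of $q$ at the restrictions of $v$. We may thus assume that $v$ is supported in one block.

Take $\mathcal J$, $\Gamma$ and $\nu^1,\dots,\nu^L$ for this block as in Lemma 3. For each atom $\omega=(w,z)$ of $\mu$, write

$$v(\omega)=\Gamma\alpha(\omega),\qquad z=\sum_p\beta_p(\omega)A_p,$$

where $\beta(\omega)$ is a probability vector and $\alpha(\omega)\ge0$. The latter is possible because $\Gamma\mathbf 1=0$.

*Step 2: the game.* The set of selfish messages is the disjoint union $\mathcal I=\mathcal J\sqcup\mathcal P$. Fix an atom $\omega_0=(w_0,z_0)$. Given $\lambda>0$, a small $\varepsilon>0$, and vectors $b^i$ in $\mathbb R^{\mathcal E}$, define the following states.

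| State | Probability | Delays | Messages (all other fractions are zero) |
|---|---|---|---|
| regular, $\omega=(w,z)$ | $\mu(\omega)$ | $\tau(w,\cdot)$ | $\bar\pi_j=\varepsilon\alpha_j(\omega)$, $\ \bar\pi_p=(1-\varepsilon\mathbf 1^\top\alpha(\omega))\beta_p(\omega)$ |
| coupling, $1\le\ell\le L$ | $\lambda\varepsilon^2$ | $\tau(w_0,\cdot)$ | $\bar\pi_j=\nu_j^\ell$ |
| anchor, $i\in\mathcal I$ | $\varepsilon^3$ | $\tau(w_0,\cdot)+b^i$ | $\bar\pi_i=1$ |

The total probability of the coupling and anchor states is subtracted from that of $\omega_0$. The law of the derivatives of the delays is therefore unchanged.

Let $\mathcal K=\mathcal F\times\mathcal F^{\mathcal I}$ be the set of strategy profiles, and let $F=(c_m,(\bar c_i)_{i\in\mathcal I})$. The equilibria are the flow pairs induced by the solutions of (8).

Let $\chi^*=(x,y^*)$, where $y^*(p)=A_p$ and $y^*(j)$ is the midpoint of the edge $j$. Let $\mathcal K^*$ be the smallest face of $\mathcal K$ containing $\chi^*$. We choose the parameters so that Lemma 4 applies.

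*Step 3: choice of $\lambda$ and $\varepsilon$.* Let the columns of $U$ be a basis of $\mathcal U_x$. A basis $B$ of the direction space of $\mathcal K^*$ consists of these columns in the fleet's component, and of $\gamma_j/\varepsilon$ in component $j$ for each $j$ in $\mathcal J$. Put $V=\varepsilon^{-1}\Gamma\operatorname{diag}(\bar\pi_j)_{j\in\mathcal J}$. Differentiating $F$ gives

$$B^\top F'(\chi^*)B=\begin{pmatrix}U^\top\mathbf E[2D+K]U&U^\top\mathbf E[(D+K)V]\\ \mathbf E[V^\top D]U&\mathbf E[V^\top DV]\end{pmatrix},\tag{9}$$

which does not depend on the $b^i$.

Fix $\lambda$ and let $\varepsilon\to0$. The three kinds of states behave as follows.

- In the regular state $(w,z)$, we have $V=V_0:=\Gamma\operatorname{diag}\alpha$, and the selfish flow tends to $z$.
- In the coupling state $\ell$, we have $V=V_\ell/\varepsilon$ with $V_\ell=\Gamma\operatorname{diag}\nu^\ell$, and $D=D_\ell$ does not depend on $\varepsilon$.
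- In the anchor states $V=O(1/\varepsilon)$, so they contribute $O(\varepsilon)$ to (9).

Hence (9) converges to

$$\begin{pmatrix}H&U^\top\mathbf E_\mu[(D+K)V_0]\\ \mathbf E_\mu[V_0^\top D]U&\mathbf E_\mu[V_0^\top DV_0]+\lambda S\end{pmatrix},$$

where $H=U^\top\mathbf E_\mu[2D+K]U$ is positive definite and $S=\sum_{\ell=1}^LV_\ell^\top D_\ell V_\ell$. By Lemma 3, $S$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.

The Schur complement of $H$ has the form $Q+\lambda S$, with $Q$ independent of $\lambda$. By (5), $\eta^\top Q\eta=q(V_0\eta)$ for every $\eta$. In particular, $\mathbf 1^\top Q\mathbf 1=q(v)<0$. Expanding in an orthonormal eigenbasis of $S$, we obtain

$$\det(Q+\lambda S)=\frac{q(v)}{|\mathcal J|}\,s_+\,\lambda^{|\mathcal J|-1}+O(\lambda^{|\mathcal J|-2})\qquad(\lambda\to\infty),$$

where $s_+>0$ is the product of the nonzero eigenvalues of $S$. Fix $\lambda$ so that this is negative. Then fix $\varepsilon$ so small that the probabilities and fractions in Step 2 are valid and (9) has negative determinant.

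*Step 4: choice of the free-flow times.* At $\chi^*$, the vector $\bar c_i$ equals $\varepsilon^3b^i$ plus a term independent of all the $b$'s. We can thus prescribe the $\bar c_i$ freely. They determine

$$c_m=\mathbf E[D]x+\sum_{i\in\mathcal I}\bar c_i.$$

Choose $g$ such that the numbers $g^\top A_p$ are distinct, and let $p^+$ minimize and $p^-$ maximize them. For $i\ne p^\pm$, let $\bar c_i$ expose the smallest face containing $y^*(i)$. Let $c^*$ expose the smallest face containing $x$, and set

$$\bar c_{p^\pm}=\frac12\Big(c^*-\mathbf E[D]x-\sum_{i\ne p^+,p^-}\bar c_i\Big)\pm\rho g.$$

Then $c_m=c^*$, and for large $\rho$ the vectors $\bar c_{p^\pm}$ expose $A_{p^\pm}$. Thus $F(\chi^*)$ exposes $\mathcal K^*$.

It remains to make the delays nonnegative. Number the nodes in topological order, and let $\hat b_e>0$ be the number of the head of $e$ minus that of its tail. Since $\hat b^\top f$ is constant on $\mathcal F$, adding a large multiple of $\hat b$ to each $b^i$ makes it nonnegative and changes no exposed face.

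*Step 5: conclusion.* By Lemma 4, $\chi^*$ is an isolated solution of (8), and the other solutions form a nonempty compact set. The profiles that induce the pair $(x,Z^{y^*})$ form a convex set, and all of them solve (8), by the observation after (3). So $\chi^*$ is the only such profile. The equilibrium set is therefore the disjoint union of the point $(x,Z^{y^*})$ and a nonempty compact set. ∎

**Remark 2.** Harks [7] also obtains multiplicity from an equilibrium of negative index, and also makes delays positive by a shift of node potentials. There, the network is built to realize the critical direction. Here the network and the slopes are given, and the direction is realized by the messages. Acyclicity is used only at the end of Step 4. The added states can have arbitrarily small probability, but their free-flow times may be large.

### 3.5 Explicit conditions

Let $k_e=K_{ee}/D_{ee}=x_e\tau_e''/\tau_e'$. Assumption 1 gives $k_e>-2$.

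**Corollary 1.** *On every network:*

(i) *Suppose that for every $m$ and every $x$ in $\mathcal F$ there is a real number $r$ such that*

$$\mathbf E\Big[\max_{z\in\mathcal F}D_{ee}\big((k_e-r)^2-4\theta(2+k_e)\big)\,\Big|\,M=m\Big]\le0\qquad\forall e\in\mathcal E.$$

*Then $\Theta\le\theta$.*

(ii) *If $-2<\kappa_-\le k_e\le\kappa_+$ for all $e,w,x,z$, then $\Theta\le\frac14\big(\sqrt{2+\kappa_+}-\sqrt{2+\kappa_-}\big)^2$.*

*Proof.* For (i), take $\xi=r\zeta$ and use (4):

$$\Sigma(\zeta)\le\sum_e\zeta_e^2\,\mathbf E_\mu[D_{ee}(k_e-r)^2]\le4\theta\,h(\zeta).$$

For (ii), put $\sigma_\pm=\sqrt{2+\kappa_\pm}$ and $r=\sigma_-\sigma_+-2$. Whenever $\sigma=\sqrt{2+k}$ lies in $[\sigma_-,\sigma_+]$,

$$\frac{(k-r)^2}{2+k}=\Big(\sigma-\frac{\sigma_-\sigma_+}{\sigma}\Big)^2\le(\sigma_+-\sigma_-)^2.\tag{10}$$

Now apply (i). ∎

The hypotheses of [1, Theorem 1] give $0\le k_e<2$, so $\Theta\le(2-\sqrt2)^2/4<0.09$. That theorem is thus a special case of Theorem 1. By (ii) and compactness, the constant $2$ in (1) can be raised to $4+4\sqrt2$. Part (i) only requires an inequality on average, so it tolerates large curvature in states that the fleet considers sufficiently unlikely.

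For lower bounds, let $x$ lie in the relative interior of an edge with direction $\gamma$, so that $\mathcal U_x=\mathbb R\gamma$. Put

$$a=\gamma^\top D\gamma,\qquad k=\gamma^\top K\gamma/a.$$

Let $\mathbf E_a$ and $\operatorname{Var}_a$ denote mean and variance under the law proportional to $a\mu$. Restricting the maximum in (4) to multiples of $\gamma$ gives $\Sigma(\gamma)\ge\min_r\mathbf E_\mu[a(k-r)^2]$, that is,

$$\frac{\Sigma(\gamma)}{4h(\gamma)}\ge\frac{\operatorname{Var}_a(k)}{4\,\mathbf E_a[2+k]},\tag{11}$$

with equality if $\mathcal C=\mathbb R\gamma$.

**Corollary 2.**

(i) *On two parallel links, $\Theta$ is the supremum of the right-hand side of (11). If, in addition, the derivatives of the delays do not depend on the state, then*

$$\Theta=\frac14\max_{x,z,\tilde z\in\mathcal F}\Big(\sqrt{2+k(x,z)}-\sqrt{2+k(x,\tilde z)}\Big)^2.$$

(ii) *Fix any acyclic network with at least two paths and any real $n>5+4\sqrt2$. There is a game on this network with several equilibria, in which one link has delay $f^n+\delta f+b_e(w)$ and the others have delays $\delta f+b_e(w)$, with $\delta>0$ and $b_e(w)\ge0$. Thus the constant $4+4\sqrt2$ is optimal on each such network.*

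*Proof.* The first statement of (i) is the equality case of (11).

Suppose that the derivatives do not depend on the state. Take $z,\tilde z$ for which $\sigma=\sqrt{2+k(x,z)}$ and $\tilde\sigma=\sqrt{2+k(x,\tilde z)}$ differ. Let the selfish flow equal $z$ or $\tilde z$, with probabilities chosen so that $\mathbf E_a[2+k]=\sigma\tilde\sigma$. Then $\operatorname{Var}_a(k)=\sigma\tilde\sigma(\sigma-\tilde\sigma)^2$, so (11) gives

$$\Theta\ge(\sigma-\tilde\sigma)^2/4.\tag{12}$$

On two links, the matching upper bound follows by applying (10) to the range of $k(x,\cdot)$ for each $x$. The endpoints of $\mathcal F$ can be included by continuity. This proves (i).

For (ii), take adjacent vertices $A_p,A_{p'}$ and a link $e$ in $p'$ but not in $p$. Give $e$ the delay $f^n+\delta f$ and all other links the delay $\delta f$. Let $x=(1-t)A_p+tA_{p'}$ with $0<t<1$. As $\delta\to0$,

$$k(x,A_p)\to n-1,\qquad k(x,A_{p'})\to\frac{(n-1)t}{1+t}.$$

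Since $\sqrt{n+1}-\sqrt2>2$, (12) gives $\Theta>1$ if first $t$ and then $\delta$ is chosen small. Theorem 2 provides the game. Its delays are convex and satisfy $k_e\le n-1$, which proves optimality. ∎

Under complete information, parallel links have unique equilibrium link flows for strictly increasing convex delays [11]. Corollary 2(ii) shows that private messages remove this protection, already for two links and polynomials of degree $11$.

The last example shows that Theorem 1 goes beyond every uniform curvature bound, and beyond Rosen's condition with any weights.

**Example 1.** On an arbitrary network, let one link $e$ have delay $\alpha(w)\exp(\beta f)+b_e(w)$, with $\alpha(w),\beta>0$. Let the other links have affine delays with positive slopes summing to $s(w)$. Then

$$\Theta\le\max_w\frac{s(w)}{4\beta\alpha(w)}.\tag{13}$$

Indeed, if $\zeta_e=0$, then $K\zeta=0$ and $\Sigma(\zeta)=0$. Otherwise, $\mathcal U_x$ contains an edge direction $\gamma$ with $\gamma_e=1$. Put $r=\beta x_e$ and $\xi=r\zeta_e\gamma$. As $K_{ee}=rD_{ee}$, the entry of $K\zeta-D\xi$ on $e$ vanishes. By (4) and the definition of $h$,

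$$\Sigma(\zeta)\le r^2\zeta_e^2\,\mathbf E_\mu[s],\qquad h(\zeta)\ge(2+r)\exp(r)\,\beta\,\zeta_e^2\,\mathbf E_\mu[\alpha].$$

Since $r^2\le(2+r)\exp(r)$, (13) follows. So for all large $\beta$ the equilibrium is unique under every prior and every information structure, although $k_e=\beta x_e$ is arbitrarily large.

In particular, take two parallel links with delays $\exp(\beta f)$ and $f$, where $\beta\ge10$, and an uninformed fleet. Then $\Theta\le1/40$. Rosen's condition with weights $(1,\rho)$, applied to deterministic flows, requires the matrix

$$\begin{pmatrix}2+k&1+k\\ \rho&\rho\end{pmatrix}$$

to have positive semidefinite symmetric part. For $k\ge0$, this means $|\sqrt{2+k}-\sqrt\rho|\le1$. Here $k=0$ at $x_e=0$, while $k\ge\beta-\exp(-\beta)>4+4\sqrt2$ at $x_e=1$. The two values of $\sqrt{2+k}$ differ by more than $2$, so no weight $\rho$ works.

## 4. Conclusion

Under Assumption 1, the Bayesian equilibrium between a fleet and selfish users is unique whenever the dispersion index is below one. On each acyclic network, an index above one allows multiple equilibria in an equivalent game. Uniqueness that is robust to free-flow times and to the users' information is thus governed by the dispersion of the curvature rather than by its size. Two cases remain open: at $\Theta=1$ we have proved connectedness but not uniqueness, and we have not proved the converse for networks with directed cycles.
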